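# Nonexpansive retracts of closed convex sets in reflexive Banach spaces are sunny nonexpansive retracts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that every nonexpansive retract of a closed convex subset of a real reflexive Banach space is a sunny nonexpansive retract. The norm need not be smooth or strictly convex, and the retract need not be convex or weakly closed. As an application, in a reflexive space with the fixed point property, the accretive variational inequality of Wang and Xu has a solution whenever its constraint set is nonempty and bounded. If the space is also smooth, the associated selection problem has exactly one solution. An example shows that reflexivity cannot be dropped from the retraction theorem.

**MSC:** 47H09; 47H06; 47J20; 46B10

**Keywords:** sunny nonexpansive retraction; nonexpansive retract; reflexive space; accretive variational inequality

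## 1 Introduction

Let $E$ be a real Banach space with normalized duality mapping $J$, let $C\subset E$ be nonempty, closed and convex, and let $S,T:C\to C$ be nonexpansive with $\operatorname{Fix}(T)\ne\emptyset$. The accretive variational inequality for this pair asks for $x^*\in\operatorname{Fix}(T)$ such that

$$\forall x\in \operatorname{Fix}(T)\ \ \exists j\in J(x-x^*):\quad \langle (I-S)x^*,j\rangle\ge 0. \tag{1}$$

Write $\Omega$ for its solution set. When $E$ is smooth, a contraction $f:C\to C$ is used to select a solution through the further inequality

$$x^*\in\Omega,\qquad \langle (I-f)x^*,J(x-x^*)\rangle\ge0\quad \forall x\in\Omega. \tag{2}$$

In Hilbert spaces these problems were studied by Moudafi and Maingé [2] and by Lu, Xu and Yin [3]. The latter used the net

$$x_{s,t}=s\big[tf(x_{s,t})+(1-t)Sx_{s,t}\big]+(1-s)Tx_{s,t}. \tag{3}$$

Wang and Xu [1] asked whether this theory extends to Banach spaces. Assuming that $E$ is reflexive with a weakly continuous duality mapping and that $\Omega\ne\emptyset$, they proved that $\lim_{t\to0}\lim_{s\to0}x_{s,t}$ exists and solves (2).

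In a general reflexive space, the first difficulty is whether (1) and (2) have solutions at all. This is already an issue for constant $S$. In a smooth space, (1) is solvable for every constant $S$ exactly when $\operatorname{Fix}(T)$ is the range of a *sunny* nonexpansive retraction, the Banach space substitute for the metric projection [4, 5].

Bruck [6] showed that $\operatorname{Fix}(T)$ is a nonexpansive retract of $C$ when $E$ is reflexive and has the fixed point property. A recent preprint [7] establishes that property for all reflexive spaces. What remains is the passage from a nonexpansive retraction to a sunny one. Bruck [4] made this passage in uniformly smooth spaces, and Reich [8] obtained the retraction there as a limit of resolvents. See [9, 10] for uniformly Gâteaux differentiable norms and [11] for a quantitative version. These arguments, like that of [1], rely on a continuity property of the duality mapping.

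This raises the following question: in a reflexive space, is any hypothesis on the norm needed? We show that none is. By Theorem 3.1, every nonexpansive retract of a closed convex subset of a reflexive space is a sunny nonexpansive retract. Its proof does not use [7]. Theorem 3.3 gives the consequences for (1) and (2) in reflexive spaces with the fixed point property. These are existence and uniqueness results, and we make no claim that the particular net (3) converges in this generality.

Weak compactness alone does not give the theorem, because the sunny identity involves the retraction inside its own argument. We therefore prove an intersection theorem in the *norm* topology (Proposition 3.1), in which compositions play the part that convex combinations play in Mazur's theorem. We then apply it to products of regularization steps of different lengths.

Several classical ideas enter the proof: Blackwell's approachability argument [12], continuation by maximal elements as in Brezis and Browder [13], removal of a small slice from a minimal set as in Namioka and Asplund [14], and a form of Bénilan's integral inequality [15].

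## 2 Preliminaries

All spaces are real. A mapping is *nonexpansive* if it is $1$-Lipschitz. The space $E$ is *smooth* if $J$ is single valued. It has the *fixed point property* if every nonexpansive self-mapping of a nonempty bounded closed convex subset has a fixed point.

Let $\emptyset\neq F\subset C$. A *retraction* of $C$ onto $F$ is a mapping $R:C\to F$ that fixes every point of $F$. We call $R$

(i) *sunny at* $u\in C$ if $R(Ru+s(u-Ru))=Ru$ for $0\le s\le1$;

(ii) *sunny* if this identity holds for all $u\in C$ and all $s\ge0$ with $Ru+s(u-Ru)\in C$.

The set $F$ is a *(sunny) nonexpansive retract* of $C$ if there is a (sunny) nonexpansive retraction of $C$ onto $F$. Such a set is closed.

**Remark 2.1** A nonexpansive retraction $R$ that is sunny at every point is sunny. Indeed, let $z=Ru$, let $w=z+s(u-z)\in C$ with $s>1$, and let $z'=Rw$. The points $z+s^{-1}(w-z)$ and $z'+s^{-1}(w-z')$ are mapped to $z$ and $z'$. Hence $\|z-z'\|\le(1-s^{-1})\|z-z'\|$, and $z'=z$.

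**Lemma 2.1** (Kato [16]) *For $x,y\in E$, one has $\|x\|\le\|x+sy\|$ for all $s\in[0,1]$ if and only if $\langle y,j\rangle\ge0$ for some $j\in J(x)$.*

**Lemma 2.2** (Bruck [6]) *If $E$ is reflexive with the fixed point property, $C\subset E$ is closed and convex, and $T:C\to C$ is nonexpansive with $\operatorname{Fix}(T)\neq\emptyset$, then $\operatorname{Fix}(T)$ is a nonexpansive retract of $C$.*

**Lemma 2.3** (see [17] and [18, Chapter 5]) *Let $Y$ be reflexive.*

(i) *$Y$ has an equivalent norm that is Fréchet differentiable away from $0$.*

(ii) *If $A\subset Y$ is nonempty and bounded, then for a dense set of $\ell\in Y^*$ the diameter of $\{y\in A:\ell(y)>\gamma\}$ tends to $0$ as $\gamma\uparrow\sup_A\ell$.*

We use (ii) in the following form, where $X\times\mathbb R$ carries the sum norm and $B_X$ is the closed unit ball.

**Lemma 2.4** *Let $X$ be reflexive, let $A\subset LB_X\times\mathbb R$ be nonempty, and suppose that $c=\sup\{a:(v,a)\in A\}$ is finite. For each $\eta>0$ there are a functional $\ell(v,a)=\xi(v)+a$, with $\xi\in X^*$, and a number $\gamma$ such that the slice $\Gamma=\{y\in A:\ell(y)>\gamma\}$ is nonempty, has diameter less than $\eta$, and lies in $\{a>c-\eta\}$.*

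*Proof* Apply Lemma 2.3(ii) to $A'=A\cap\{a\ge c-\eta\}$. Take a functional close to $(0,1)$ and normalize it to the form $\xi(v)+a$ with $L\|\xi\|\le\eta/4$. Then $\sup_{A'}\ell\ge c-\eta/4$, so we can choose $\gamma>c-\eta/2$ giving a nonempty slice of $A'$ of diameter less than $\eta$. Every point of $A$ with $\ell>\gamma$ has $a>c-\eta$, and therefore belongs to $A'$. □

The last lemma is a compactness device from [6].

**Lemma 2.5** *Let $E$ be reflexive and let $(R_\alpha)$ be a net of nonexpansive retractions of a closed convex set $C$ onto $F$. There is a nonexpansive retraction $R'$ of $C$ onto $F$ such that $R'x=\lim_\alpha R_\alpha x$ whenever this norm limit exists.*

*Proof* For $p\in F$ we have $\|R_\alpha x-p\|\le\|x-p\|$. By Tychonoff's theorem, a subnet converges weakly at each point to a mapping $N:C\to C$. This mapping is nonexpansive and fixes $F$. Since $F$ is closed, $R'=R_{\alpha_0}N$ has the required properties for any fixed index $\alpha_0$. □

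## 3 Main results

**Theorem 3.1** *Let $C$ be a nonempty closed convex subset of a reflexive Banach space $E$. Every nonexpansive retract of $C$ is a sunny nonexpansive retract of $C$.*

We first prove the intersection theorem, then derive a common fixed point theorem, and finally construct the retraction one segment at a time.

Let $D$ be a nonempty closed subset of a reflexive space $X$, and fix $L>0$. A *cost* on $D$ is a family of functions $d_{s,t}:D\times D\to[0,\infty)$, $0\le s\le t\le1$, satisfying

$$d_{s,t}(x,z)\le d_{s,\tau}(x,y)+d_{\tau,t}(y,z)\qquad(s\le\tau\le t), \tag{4}$$

$$\big|d_{s,t}(x,y)-\|x-y\|\big|\le L(t-s). \tag{5}$$

In particular, $d_{s,t}$ is $1$-Lipschitz in each variable. The cost is *viable* if $\inf_{y\in D}d_{s,t}(x,y)=0$ for all $x,s,t$. Costs are ordered pointwise.

**Lemma 3.1** *The supremum $d$ of a nonempty chain $(d^i)$ of viable costs is a viable cost.*

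*Proof* Properties (4) and (5) pass to suprema, so only viability needs proof. Put

$$p_{s,t}(x,y)=\big(y-x,\ d_{s,t}(x,y)\big)\in X\times\mathbb R,$$

and for $s<t$ let

$$V_{s,t}(x)=\bigcap_{i,\ \delta>0}\overline{\Big\{\frac{p_{s,t}(x,y)}{t-s}:\ y\in D,\ d^i_{s,t}(x,y)<\delta\Big\}}^{\,\mathrm{weak}}.$$

The sets being intersected are nonempty, weakly compact and directed downward. Thus $V_{s,t}(x)$ is nonempty and weakly compact. By (5), it lies in $LB_X\times[0,2L]$.

Consider the closed convex sets $M\subset LB_X\times(-\infty,2L]$ that meet every $V_{s,t}(x)$ and satisfy $M-(0,a)\subset M$ for all $a\ge0$. By weak compactness and Zorn's lemma, there is a minimal such set. Fix it and call it $M$.

*Step 1. For $x\in D$ and $s<t_1$, there is a net $(y_\alpha)$ in $D$ such that*

$$d^i_{s,t_1}(x,y_\alpha)\to0\ \text{ for every } i,\qquad \operatorname{dist}\Big(\frac{p_{s,t_1}(x,y_\alpha)}{t_1-s},M\Big)\to0. \tag{6}$$

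In this step, distances in $X\times\mathbb R$ refer to an equivalent Fréchet differentiable norm $|\cdot|$. Set

$$\psi(y,t)=\operatorname{dist}\big(p_{s,t}(x,y),(t-s)M\big).$$

If $s\le t<t'$, $q\in(t-s)M$ and $m\in M$, then

$$\psi(y',t')\le\big|p_{s,t}(x,y)-q+p_{t,t'}(y,y')-(t'-t)m\big|. \tag{7}$$

Indeed, (4) gives $p_{s,t'}(x,y')=p_{s,t}(x,y)+p_{t,t'}(y,y')-(0,a)$ for some $a\geq0$, and $q+(t'-t)m-(0,a)$ belongs to $(t'-s)M$.

Fix $i$ and $\delta>0$. Let $\Sigma$ consist of the pairs $(y,t)\in D\times[s,t_1]$ with

$$d^i_{s,t}(x,y)\le\delta(t-s),\qquad \psi(y,t)\le\delta(1+t).$$

It contains $(x,s)$. Order it by declaring $(y,t)\preceq(y',t')$ when $\|y'-y\|\le(L+\delta)(t'-t)$. In a chain without a largest element, the points $y$ converge as the times increase to their supremum. By (4), (5) and (7), the limiting pair belongs to $\Sigma$, and it is an upper bound. Hence $\Sigma$ has a maximal element $(y,t)$.

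Suppose that $t<t_1$. Let $q$ be a nearest point to $p_{s,t}(x,y)$ in $(t-s)M$, and put $e=p_{s,t}(x,y)-q$. Let $e^*$ be the derivative of $|\cdot|$ at $e$ if $e\ne0$, and let $e^*=0$ otherwise. For small $h>0$, choose $m_h\in M\cap V_{t,t+h}(y)$. By the definition of $V_{t,t+h}(y)$, there is $y_h\in D$ such that

$$d^i_{t,t+h}(y,y_h)<\delta h,\qquad e^*(w_h)<\frac\delta2,\qquad\text{where } w_h=\frac{p_{t,t+h}(y,y_h)}h-m_h .$$

By (5), $\|y_h-y\|\le(L+\delta)h$, and $w_h$ is bounded independently of $h$. By (7), $\psi(y_h,t+h)\le|e+hw_h|$. The right side is $O(h)$ if $e=0$, and is at most $|e|+\delta h/2+o(h)$ if $e\neq0$. In both cases $(y_h,t+h)\in\Sigma$ for small $h$, contradicting maximality.

Thus $t=t_1$. The points $y$ obtained in this way, indexed by $(i,\delta)$, form the required net.

*Step 2. The number $c=\sup\{a:(v,a)\in M\}$ is not positive.*

Suppose that $c>0$. Take the slice $\Gamma$ of $M$ given by Lemma 2.4 with $\eta=c/4$. The set $M\setminus\Gamma$ is closed, convex and invariant under subtraction of $(0,a)$ for $a\ge0$. By minimality, it misses some $V_{s,t_1}(x)$.

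Take a net as in (6), and choose $m_\alpha\in M$ with $m_\alpha-p_{s,t_1}(x,y_\alpha)/(t_1-s)\to0$ in norm. The net $(m_\alpha)$ is eventually bounded, and all its weak cluster points lie in $M\cap V_{s,t_1}(x)\subset\Gamma$. Since $\Gamma$ is relatively weakly open in $M$, eventually $m_\alpha\in\Gamma$. Hence, for all sufficiently large $\alpha$ and $\beta$,

$$\|y_\alpha-y_\beta\|\le \tfrac c3(t_1-s),\qquad d_{s,t_1}(x,y_\alpha)\ge\tfrac c2(t_1-s).$$

Fix such an $\alpha$. For each $i$,

$$d^i_{s,t_1}(x,y_\alpha)\le\limsup_\beta\big(d^i_{s,t_1}(x,y_\beta)+\|y_\beta-y_\alpha\|\big)\le\tfrac c3(t_1-s).$$

Taking the supremum over $i$ gives a contradiction.

Since $c\le0$, the nets in (6) satisfy $d_{s,t_1}(x,y_\alpha)\to0$. Therefore $d$ is viable. □

A *system* on $D$ is a family $\mathcal A(s,t)$, $0\le s\le t\le1$, of nonempty sets of nonexpansive self-mappings of $D$ such that

$$\|Ux-x\|\le L(t-s)\quad\big(U\in\mathcal A(s,t),\ x\in D\big),\qquad \mathcal A(\tau,t)\circ\mathcal A(s,\tau)\subset\mathcal A(s,t).$$

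Systems are ordered by inclusion for all $(s,t)$ simultaneously.

**Proposition 3.1** *Let $(\mathcal A_i)$ be a nonempty chain of systems on a closed subset $D$ of a reflexive space, and let $x\in D$. Then the norm closures of the sets $\mathcal A_i(0,1)x$ have a common point.*

*Proof* The functions $d^i_{s,t}(y,z)=\operatorname{dist}(z,\mathcal A_i(s,t)y)$ form a chain of viable costs. By Lemma 3.1 and Zorn's lemma, there is a maximal viable cost $d$ with $d\ge d^i$ for every $i$.

*Step 1. Whenever $s\le\tau\le t$,*

$$d_{s,t}(y,z)=\inf_{w\in D}\big[d_{s,\tau}(y,w)+d_{\tau,t}(w,z)\big]. \tag{8}$$

Fix $\tau$. Define $d'_{s,t}$ by the right side of (8) if $\tau\in[s,t]$, and put $d'_{s,t}=d_{s,t}$ otherwise. Then $d'\ge d$. Inequality (4) for $d'$ follows by splitting the subinterval that contains $\tau$ and using (4) for $d$. Taking $w=y$ gives the upper bound in (5). Using the viability of $d$ twice shows that $d'$ is viable. By maximality, $d'=d$.

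*Step 2. For each $\varepsilon>0$ there are $\zeta:[0,1]\to D$ with $\zeta(0)=x$ and a nondecreasing function $\nu:[0,1]\to[0,\varepsilon]$ such that*

$$d_{s,t}(\zeta(s),\zeta(t))\le\nu(t)-\nu(s)\qquad(s\le t). \tag{9}$$

Choose $\zeta(1)$ with $d_{0,1}(x,\zeta(1))<\varepsilon$. Using (8), define $\zeta$ successively at the dyadic points so that the total cost over each dyadic partition stays below $\varepsilon$. For dyadic $t$, let $\nu(t)$ be the limit, under refinement, of the part of this sum belonging to $[0,t]$. By (4), the limit exists and (9) holds for dyadic $s,t$. By (5),

$$\|\zeta(t)-\zeta(s)\|\le\nu(t)-\nu(s)+L(t-s).$$

We may therefore define $\zeta$ and $\nu$ at the remaining points by left limits, and this last inequality persists. Consequently, (9) holds for all $s\le t$ with the extra term $2L(t-s)$.

For $s<t$, choose dyadic points $s<s'<t'<t$. Use the weaker estimate on $[s,s']$ and $[t',t]$, and use (9) on $[s',t']$. Adding these and letting $s'\downarrow s$ and $t'\uparrow t$ proves (9).

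*Step 3. The closures intersect.*

Let $\mathcal A_i'(s,t)$ consist of those $U\in\mathcal A_i(s,t)$ for which

$$\|U\zeta(s)-\zeta(t)\|\le\nu(t)-\nu(s)+\varepsilon(t-s).$$

These sets are nonempty by (9), since $d^i\le d$. The condition is preserved under composition because the mappings are nonexpansive. Thus $(\mathcal A'_i)$ is a chain of systems, and every set $\mathcal A_i'(0,1)x$ lies within $2\varepsilon$ of $\zeta(1)$.

Repeating the whole construction gives chains of systems with $\mathcal A_i\supset\mathcal A_i^{1}\supset\mathcal A_i^{2}\supset\cdots$ and points $y_n$ such that $\mathcal A_i^{n}(0,1)x$ lies within $2^{-n}$ of $y_n$ for all $i$. The sequence $(y_n)$ is Cauchy, and its limit belongs to the closure of every $\mathcal A_i(0,1)x$. □

Now let $D$ be a nonempty, closed, bounded and separable subset of a reflexive space $E$. A *contraction family* on $D$ is a family $H=(H(t))_{t\ge0}$ of self-mappings of $D$ such that $H(0)=I$ and

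$$\|H(t)x-H(t)y\|\le e^{-t}\|x-y\|,\qquad \|H(t)x-H(t')x\|\le L|t-t'|. \tag{10}$$

No semigroup law is assumed. We give the set of contraction families the topology of norm convergence at each $(t,x)$.

A *weight vector* is a finite sequence $\theta=(\theta_1,\dots,\theta_m)$ of positive numbers with sum $1$. The *product* of $H_1,\dots,H_m$ with weights $\theta$ is

$$t\longmapsto H_m(\theta_mt)\cdots H_1(\theta_1t).$$

It again satisfies (10), and it depends continuously on the factors. If all factors equal $H$, we denote it by $H^\theta$. A set of contraction families is *stable* if it is nonempty, closed and closed under products. For example, the closure of the set of all $H^\theta$ is stable.

**Lemma 3.2** *Let $\mathcal K_i(\tau)$, $0<\tau\le1$, be nonempty sets of contraction families which, as $i$ varies, form a chain under inclusion for all $\tau$ simultaneously. Suppose that, whenever $\sigma+\tau\le1$, the product of $H\in\mathcal K_i(\sigma)$ and $H'\in\mathcal K_i(\tau)$ with weights proportional to $(\sigma,\tau)$ belongs to $\mathcal K_i(\sigma+\tau)$. Then the closures of the sets $\mathcal K_i(1)$ have a common element.*

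*Proof* Let $(\lambda_j,x_j)_{j\ge1}$ be dense in $[0,\infty)\times D$. Let $X$ be the reflexive space of sequences in $E$ with finite norm

$$\Big(\sum_j2^{-j}(1+\lambda_j)^{-2}\|y_j\|^2\Big)^{1/2}.$$

It contains $D^{\mathbb N}$ as a closed subset. Put $\mathcal A_i(s,s)=\{I\}$, and for $s<t$ let $\mathcal A_i(s,t)$ consist of the mappings

$$(y_j)_j\longmapsto\big(H((t-s)\lambda_j)y_j\big)_j,\qquad H\in\mathcal K_i(t-s).$$

These form a chain of systems on $D^{\mathbb N}$. Proposition 3.1 gives a point $(z_j)$ with the following property: for every $i$, there is a sequence $H_n\in\mathcal K_i(1)$ such that $H_n(\lambda_j)x_j\to z_j$ for all $j$. By (10), $H_n$ converges to a contraction family. This family is determined by $(z_j)$, so it does not depend on $i$. □

**Theorem 3.2** *Let $D$ be a nonempty closed bounded separable subset of a reflexive space. Every stable set of contraction families on $D$ contains a family $G$ whose members $G(t)$, $t\ge0$, have a common fixed point.*

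*Proof* By Lemma 3.2, applied to sets independent of $\tau$, the intersection of a chain of stable sets is stable. Hence the given set contains a minimal stable set $\mathcal K$. Fix $G\in\mathcal K$. For $t>0$, let $z_t$ be the fixed point of $G(t)$, and define the $1$-Lipschitz function

$$r(x)=\limsup_{t\to0}\|x-z_t\|,\qquad x\in E.$$

Call a pair $(x,t)\in D\times(0,\infty)$ a *move*, and define its *velocity* by

$$v(x,t)=\frac1t\big(G(t)x-x,\ r(G(t)x)-r(x)\big)\in LB_E\times[-L,L].$$

Let $c$ be the supremum of the last coordinates of all velocities. The moves $(z_t,t)$ show that $c\ge0$. We shall prove

$$c+\inf_D r\le0. \tag{11}$$

Fix $\eta>0$, and apply Lemma 2.4 to the set of velocities to obtain $\ell$, $\gamma$ and $\Gamma$. A move is *good* if its velocity belongs to $\Gamma$. A move $(x,t)$ is *inside* the ball $B(a,\varrho)$, where $0<\varrho\le\infty$, if $\|x-a\|+Lt<\varrho$.

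*Step 1. Suppose that there is a good move inside a ball $B$, and let $\theta$ be a weight vector. Then there is a move $(y_0,\tau)$ inside $B$ such that, with $y_k=G(\theta_k\tau)y_{k-1}$, all the moves $(y_{k-1},\theta_k\tau)$ are good.*

Let $\beta>\gamma$ be the supremum of $\ell\circ v$ over the moves inside $B$, and put $\kappa=(\beta-\gamma)\min_k\theta_k$. Choose $(x,t)$ inside $B$ with $\ell(v(x,t))>\beta-\kappa$.

The closure of the set of products of copies of $G^\theta$ is a stable subset of $\mathcal K$. By minimality, it contains $G$. Hence some such product $W$ satisfies

$$\frac1t\,\ell\big(W(t)x-x,\ r(W(t)x)-r(x)\big)>\beta-\kappa.$$

The point $W(t)x$ is reached from $x$ by consecutive blocks of moves, each block having durations proportional to $\theta$. After elapsed time $t'$, the current point is within $Lt'$ of $x$. Thus all these moves are inside $B$, as is the pair formed by the initial point and total duration of each block.

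The numbers $\beta-\ell(v)$ attached to these moves are nonnegative. By telescoping, their average, weighted by duration, is less than $\kappa$. Some block therefore has average less than $\kappa$. Its $k$th move satisfies $\beta-\ell(v)<\kappa/\theta_k\le\beta-\gamma$, and so is good.

*Step 2. There are $z\in D$, $h>0$ and $(g,\sigma)\in\Gamma$ such that every ball centered at $z$ has a good move inside it, and*

$$r(z)-r(z-hg)\ge(c-2\eta)h. \tag{12}$$

Apply Step 1 with $B=E$ and two weights, the second sufficiently small. This gives good moves $(x,h)$ and $(a_0,\delta_0)$ with $a_0=G(h)x$ and $8L\delta_0\le\eta h$. Put $(g,\sigma)=v(x,h)$.

Given a good move $(a_n,\delta_n)$, apply Step 1 to $B(a_n,2L\delta_n)$ with four equal weights. The first move of the resulting block is a good move $(a_{n+1},\delta_{n+1})$ with

$$\|a_{n+1}-a_n\|<2L\delta_n,\qquad\delta_{n+1}<\delta_n/2.$$

Thus $a_n$ converges to a point $z\in D$ with $\|z-a_0\|\le4L\delta_0$, and each ball centered at $z$ has one of these moves inside it. Since $a_0-hg=x$,

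$$r(z)-r(z-hg)\ge r(a_0)-r(x)-8L\delta_0\ge(\sigma-\eta)h.$$

As $\sigma>c-\eta$, this proves (12).

Now define

$$\chi(y)=\frac{\|y-z+hg\|-\|y-z\|}{h}-\|y-z\|+\eta,\qquad K=(1+2/h)L.$$

The function $\chi$ is $(K/L)$-Lipschitz. Consider the following condition on $H\in\mathcal K$ at time $t$:

$$\|H(t)y-z\|\le\|y-z\|+t\chi(y)+Kt^2\qquad\forall y\in D. \tag{13}$$

*Step 3. Given $t_1,\dots,t_m>0$, there are members of $\mathcal K$ satisfying (13) at all these times with an arbitrarily small additive error.*

Put $\bar t=\sum_kt_k$ and $\theta_k=t_k/\bar t$. Let $0<\varepsilon<\min\{1,Lh\}$, and apply Step 1 to $B(z,\varepsilon)$. We obtain $\tau<\varepsilon/L$ and points $y_k\in B(z,\varepsilon)$ such that, with $\tau_k=\theta_k\tau<h$,

$$y_k=G(\tau_k)y_{k-1},\qquad\|y_k-y_{k-1}-\tau_kg\|\le\eta\tau_k.$$

The last inequality holds because $\operatorname{diam}\Gamma<\eta$. In the estimates below, the constants in $O(\varepsilon)$ are independent of $\varepsilon$ and of $y\in D$. By (10), convexity of the norm and boundedness of $D$,

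$$\begin{aligned}
\|G(\tau_k)y-y_k\|&\le e^{-\tau_k}\big(\|y-y_k+\tau_kg\|+\eta\tau_k\big)\\
&\le e^{-\tau_k}\Big(\|y-y_k\|+\tau_k\frac{\|y-y_k+hg\|-\|y-y_k\|}{h}+\eta\tau_k\Big)\\
&\le\|y-y_k\|+\tau_k\big(\chi(y)+O(\varepsilon)\big).
\end{aligned}$$

Iterate this $N=\lceil\bar t/\tau\rceil$ times. All iterates lie within $LN\tau_k$ of $y$, so

$$\|G(\tau_k)^Ny-y_k\|\le\|y-y_k\|+N\tau_k\,\chi(y)+K(N\tau_k)^2+O(\varepsilon).$$

The family $H(t)=G(t/N)^N$ belongs to $\mathcal K$, and $H(N\tau_k)=G(\tau_k)^N$. Moreover, $|N\tau_k-t_k|\le\tau<\varepsilon/L$ and $\|y_k-z\|<\varepsilon$. By (10), $H$ satisfies (13) at each $t_k$ with error $O(\varepsilon)$.

*Step 4. The family $G$ satisfies (13) for all $t\ge0$.*

Let $\mathcal P_n(t)$ be the set of mappings $U:D\to D$ such that, for all $y\in D$,

$$\|Uy-y\|\le Lt,\qquad\|Uy-z\|\le\|y-z\|+t\chi(y)+Kt^2+t/n.$$

If $U\in\mathcal P_n(s)$, then $\chi(Uy)\le\chi(y)+Ks$. Since $s^2+st+t^2\le(s+t)^2$, it follows that

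$$\mathcal P_n(t)\circ\mathcal P_n(s)\subset\mathcal P_n(s+t). \tag{14}$$

Enumerate the positive rationals as $q_1,q_2,\dots$, and put

$$\mathcal K_n(\tau)=\{H\in\mathcal K:\ H(\tau q_k)\in\mathcal P_n(\tau q_k)\text{ for }k\le n\}.$$

These sets decrease with $n$ and are nonempty by Step 3. By (14), Lemma 3.2 applies. It gives a member of $\mathcal K$ satisfying (13) for all positive rational $t$, and hence for all $t\ge0$.

The members of $\mathcal K$ with this property form a closed set, which is closed under products by (14). By minimality, this set is all of $\mathcal K$.

*Step 5. The mappings $G(t)$ have a common fixed point.*

Take $H=G$ and $y=z_t$ in (13). This gives $\chi(z_t)\ge-Kt$, that is,

$$\|z_t-(z-hg)\|\ge(1+h)\|z_t-z\|-h\eta-hKt.$$

Taking upper limits as $t\to0$, we get $r(z-hg)\ge(1+h)r(z)-h\eta$. Together with (12), this yields $c+r(z)\le3\eta$. Since $\eta$ was arbitrary, (11) follows.

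Both terms in (11) are nonnegative, so both vanish. The equality $\inf_Dr=0$ shows that $(z_t)$ is Cauchy as $t\to0$. If $z^*\in D$ is its limit, then $r(x)=\|x-z^*\|$. Finally, $c=0$ gives $r(G(t)z^*)\le r(z^*)=0$ for every $t>0$. □

*Proof of Theorem 3.1* Let $F$ be a nonexpansive retract of $C$, and let $\mathcal R$ be the set of nonexpansive retractions of $C$ onto $F$.

*Step 1. There is a maximal partial sunny retraction.*

Consider the restrictions $R|_W$, where $R\in\mathcal R$ is sunny at every point of $W\subset C$, and order them by extension. Let $(R_\alpha|_{W_\alpha})$ be a chain, with union $q$. For each $w$ in the domain of $q$, the mappings $R_\alpha$ are eventually equal to $q(w)$ on the segment $[q(w),w]$. Lemma 2.5 therefore shows that $q$ is again such a restriction.

By Zorn's lemma, there is a maximal restriction $R|_W$. By Remark 2.1, it suffices to prove that $W=C$. Suppose that $u\in C\setminus W$.

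*Step 2. Theorem 3.2 provides a candidate for the image of $u$.*

For $a\in C$ and $t\ge0$, define $\Phi_a(t):F\to F$ by

$$\Phi_a(t)x=R\big(e^{-t}x+(1-e^{-t})a\big).$$

For a weight vector $\theta$, put $\Phi_a^\theta(t)=\Phi_a(\theta_mt)\cdots\Phi_a(\theta_1t)$. Induction on the number of factors gives

$$\|\Phi^\theta_a(t)x-\Phi^\theta_{a'}(t)x'\|\le e^{-t}\|x-x'\|+(1-e^{-t})\|a-a'\|. \tag{15}$$

Let $D\subset F$ be the closure of the set of images of $Ru$ under finite compositions of the mappings $\Phi_u(t)$ with rational $t\ge0$. This set is separable, is invariant under all $\Phi_u(t)$, and lies within $\|u-Ru\|$ of $Ru$. With $L=2\|u-Ru\|+1$, we have $\|u-x\|\le L$ on $D$, so $\Phi_u$ is a contraction family on $D$.

Apply Theorem 3.2 to the closure of the set of all $\Phi_u^\theta$. By (10), pointwise approximation is uniform for $t\in[0,1]$. We thus obtain $z\in D$ and weight vectors $\theta^n$ such that

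$$\|\Phi_u^{\theta^n}(t)z-z\|\le n^{-2}\qquad(0\le t\le1). \tag{16}$$

For $a\in C$, let $R_na\in F$ be the unique fixed point of $\Phi_a^{\theta^n}(1/n)$. By (15), $R_n$ is nonexpansive. If $R$ is sunny at $a$, then every $\Phi_a(t)$ fixes $Ra$, and so $R_na=Ra$. This applies to all points of $F$ and of the segments $[Rw,w]$, $w\in W$. Hence $R_n\in\mathcal R$, and $R_n$ agrees with $R$ on those segments.

*Step 3. For every $a\in[z,u]$, we have $R_na\to z$.*

Write $a=z+s(u-z)$ with $0\le s\le1$. Then $a-x=s(u-x)+(1-s)(z-x)$. Also, $|s(1-e^{-\delta})-(1-e^{-s\delta})|\le\delta^2$ for $\delta\ge0$. Therefore

$$\|\Phi_a(\delta)x-\Phi_u(s\delta)x\|\le L\delta^2+\delta\|x-z\|\qquad(x\in D).$$

Apply this with $\delta=\theta_kt$ at the successive points that occur in computing $\Phi_u^\theta(st)z$. These points belong to $D$ and lie within $Lt$ of $z$. Since the mappings are nonexpansive, the errors add, giving

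$$\|\Phi_a^\theta(t)z-\Phi_u^\theta(st)z\|\le2Lt^2.$$

Take $\theta=\theta^n$ and $t=1/n$. By (15) and (16),

$$\|R_na-z\|\le\frac{\|\Phi_a^{\theta^n}(1/n)z-z\|}{1-e^{-1/n}}\le\frac{2L+1}{n^2(1-e^{-1/n})}\longrightarrow0.$$

Lemma 2.5 now gives $R'\in\mathcal R$ that equals $z$ on $[z,u]$ and agrees with $R$ on each segment $[Rw,w]$, $w\in W$. Thus $R'$ is sunny at every point of $W\cup\{u\}$ and extends $R|_W$. This contradicts maximality. □

We return to the variational inequalities. The fixed point property assumed below is classical for uniformly convex spaces, uniformly smooth spaces and the spaces considered in [1]. According to [7, Theorem 1.1], it holds in every reflexive space.

**Theorem 3.3** *Let $C$ be a nonempty closed convex subset of a reflexive Banach space $E$ with the fixed point property. Let $S,T:C\to C$ be nonexpansive with $\operatorname{Fix}(T)\neq\emptyset$, and let $f:C\to C$ be a contraction.*

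(i) *$\operatorname{Fix}(T)$ is a sunny nonexpansive retract of $C$.*

(ii) *If $\operatorname{Fix}(T)$ is bounded, then (1) has a solution.*

(iii) *If $E$ is smooth and $\Omega\ne\emptyset$, then $\Omega$ is a sunny nonexpansive retract of $C$, and (2) has exactly one solution.*

*Proof* Part (i) follows from Lemma 2.2 and Theorem 3.1.

We recall the standard variational description of sunny retractions [4, 5]. Let $Q$ be any sunny nonexpansive retraction of $C$ onto a set $F$. For $u\in C$, $x\in F$ and $s\in[0,1]$,

$$\|x-Qu\|=\|Qx-Q(Qu+s(u-Qu))\|\le\|x-Qu+s(Qu-u)\|.$$

By Lemma 2.1, the point $z=Qu$ satisfies

$$\forall x\in F\ \ \exists j\in J(x-z):\quad\langle z-u,j\rangle\ge0. \tag{17}$$

If $E$ is smooth, no other $z'\in F$ satisfies (17), since adding the inequalities for $z$ and $z'$ gives $-\|z-z'\|^2\ge0$.

Now take $F=\operatorname{Fix}(T)$. By (17), $\operatorname{Fix}(QS)\subset\Omega$, with equality if $E$ is smooth. If $F$ is bounded, the nonexpansive mapping $QS$ has a fixed point in the closed convex hull of $F$. This proves (ii).

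Under the assumptions of (iii), apply (i) to $QS$. We obtain a sunny nonexpansive retraction $Q_\Omega$ onto $\Omega$. The description (17) shows that (2) is equivalent to $x^*=Q_\Omega f(x^*)$, and the contraction $Q_\Omega f$ has exactly one fixed point. □

Finally, Theorem 3.1 fails in general Banach spaces.

**Example 3.1** Give $\mathbb R^2$ the maximum norm, and let $C=E$ be the space of convergent sequences in $\mathbb R^2$ with the supremum norm. Put $e_n=(1,1-1/n)$ for odd $n$ and $e_n=(1-1/n,1)$ for even $n$. Let

$$F=\{(\tau_ne_n)_n:\ (\tau_n)\text{ is a convergent sequence in }[-1,1]\}.$$

The functions

$$\phi_n(p)=\min\Big\{1,\ \min_{|\tau|\le1}\big(\tau+\|p-\tau e_n\|\big)\Big\}$$

are $1$-Lipschitz, take values in $[-1,1]$ and converge uniformly. They also satisfy $\phi_n(\tau e_n)=\tau$ for $|\tau|\le1$. Hence $Tx=(\phi_n(x_n)e_n)_n$ is a nonexpansive retraction onto the bounded convex set $F$.

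Let $S\equiv u$, where $u$ is the constant sequence $(1,-1)$, and suppose that $x^*=(\tau_ne_n)_n$ solves (1). By Lemma 2.1,

$$\|x-x^*\|\le\|x-x^*+s(x^*-u)\|\qquad(x\in F,\ 0\le s\le1).$$

If $n$ is odd and $\tau_n<1$, form $x$ from $x^*$ by replacing $\tau_n$ with $1$. The left side is $1-\tau_n$, while the right side is $(1-s)(1-\tau_n)$ for small $s>0$, a contradiction. Thus $\tau_n=1$ for odd $n$. In the same way, $\tau_n=-1$ for even $n$, so $(\tau_n)$ does not converge. Therefore (1) has no solution, and by (17), $F$ is not a sunny nonexpansive retract.

## References

1. Wang, Y, Xu, HK: Hybrid method for a class of accretive variational inequalities involving nonexpansive mappings. J. Inequal. Appl. **2014**, 217 (2014)
2. Moudafi, A, Maingé, P-E: Towards viscosity approximations of hierarchical fixed-point problems. Fixed Point Theory Appl. **2006**, Article ID 95453 (2006)
3. Lu, XW, Xu, HK, Yin, XM: Hybrid methods for a class of monotone variational inequalities. Nonlinear Anal. **71**, 1032-1041 (2009)
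4. Bruck, RE: Nonexpansive projections on subsets of Banach spaces. Pac. J. Math. **47**, 341-355 (1973)
5. Reich, S: Asymptotic behavior of contractions in Banach spaces. J. Math. Anal. Appl. **44**, 57-70 (1973)
6. Bruck, RE: Properties of fixed-point sets of nonexpansive mappings in Banach spaces. Trans. Am. Math. Soc. **179**, 251-262 (1973)
7. OpenAI: Fixed points of nonexpansive maps in reflexive Banach spaces. Preprint, github.com/openai/math (2026)
8. Reich, S: Strong convergence theorems for resolvents of accretive operators in Banach spaces. J. Math. Anal. Appl. **75**, 287-292 (1980)
9. Reich, S: Product formulas, nonlinear semigroups, and accretive operators. J. Funct. Anal. **36**, 147-168 (1980)
10. Kopecká, E, Reich, S: Nonexpansive retracts in Banach spaces. Banach Cent. Publ. **77**, 161-174 (2007)
11. Kohlenbach, U, Sipoş, A: The finitary content of sunny nonexpansive retractions. arXiv:1812.04940
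12. Blackwell, D: An analog of the minimax theorem for vector payoffs. Pac. J. Math. **6**, 1-8 (1956)
13. Brezis, H, Browder, FE: A general principle on ordered sets in nonlinear functional analysis. Adv. Math. **21**, 355-364 (1976)
14. Namioka, I, Asplund, E: A geometric proof of Ryll-Nardzewski's fixed point theorem. Bull. Am. Math. Soc. **73**, 443-445 (1967)
15. Bénilan, P: Équations d'évolution dans un espace de Banach quelconque et applications. Thesis, Orsay (1972)
16. Kato, T: Nonlinear semigroups and evolution equations. J. Math. Soc. Jpn. **19**, 508-520 (1967)
17. Troyanski, SL: On locally uniformly convex and differentiable norms in certain non-separable Banach spaces. Stud. Math. **37**, 173-180 (1971)
18. Phelps, RR: Convex Functions, Monotone Operators and Differentiability, 2nd edn. Lecture Notes in Mathematics, vol. 1364. Springer, Berlin (1993)
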